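\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FNR}{\mathrm{FNR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FNP}{\mathrm{FNP}}
\newcommand{\opt}{\mathsf{FNR}^*_n}
\newcommand{\str}{\mathsf{FNR}^{\mathrm{str}}_n}
\newcommand{\Vs}{V_{\mathrm{str}}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Large-scale Multiple Testing: Dispersion of the Optimal\\ FDR--FNR Tradeoff and the Price of Strong Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

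\begin{document}
\maketitle

\begin{abstract}
In the two-group model with $n$ hypotheses, Nie and Wu showed that the optimal tradeoff between the false discovery rate (FDR) and the false non-discovery rate (FNR) converges to the greatest convex minorant of the marginal tradeoff. We find the next term, with its exact constant, under regularity conditions on the law of the local false discovery rate. Inside a linear piece of the minorant that touches the marginal curve at finitely many points, the optimum improves on its limit by a term of order $n^{-1/2}$, for independent and for Markov labels. At a level of positive curvature the improvement, for independent labels, is of order $n^{-1}$.

For independent labels and at most two contact points, we also solve to precision $o(n^{-1/2})$ the problem of strong control, in which the FDR must be controlled under every configuration of labels. With two contact points, strong control retains exactly the part of the $n^{-1/2}$ gain that comes from ancillary fluctuations of the data, and a rule that is valid for all nearby alternative densities retains none of it.

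Finally, the convex minorant formula is shown to hold for all stationary ergodic data, which answers a question of Nie and Wu about hidden Markov models. Given conditionally independent observations, it also holds for totally positive label priors whose non-null proportion concentrates.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background and problem formulation}

Consider $n$ hypotheses with labels $\theta^n\in\{0,1\}^n$, where $\theta_i=1$ marks a non-null, and observations $X^n$. A decision rule $\delta^n\in\{0,1\}^n$ is a possibly randomized function of $X^n$. Its false discovery and false non-discovery proportions are
\[
\FDP=\frac{\sum_i\delta_i(1-\theta_i)}{1\vee\sum_i\delta_i},\qquad
\FNP=\frac{\sum_i(1-\delta_i)\theta_i}{1\vee\sum_i(1-\delta_i)},
\]
and their expectations are the FDR \cite{BH} and the FNR \cite{GW02}. Genovese and Wasserman \cite{GW02} asked for the best rule at a given FDR level, whose performance is
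\begin{equation}\label{eq:opt}
\opt(\alpha)\triangleq\inf\{\FNR(\delta^n):\ \FDR(\delta^n)\le\alpha\}.
\end{equation}

Unless stated otherwise, the $X_i$ are independent given $\theta^n$, with densities $f_{\theta_i}$. We assume that $f_0$ and $f_1$ are distinct and mutually absolutely continuous, and we write $\E_0,\E_1$ for expectations under them. In the \emph{two-group model} the labels are iid. In the \emph{hidden Markov model} (HMM) they form a stationary Markov chain with positive transition probabilities, so the two-group model is a special case. In both, $\pi_j=\Prob(\theta_i=j)\in(0,1)$, and we take $0<\alpha<\pi_0$.

The constraint in \eqref{eq:opt} is an average over the labels. The classical requirement \cite{BH} is \emph{strong control}, which must hold for each configuration. This leads to a second fundamental limit,
\begin{equation}\label{eq:str}
\str(\alpha)\triangleq\inf\bigl\{\FNR(\delta^n):\ \E[\FDP(\delta^n)\mid\theta^n]\le\alpha\ \text{ for all }\theta^n\in\{0,1\}^n\bigr\},
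\end{equation}
in which the FNR is still computed in the two-group model.

Heller and Rosset \cite{HR} showed that optimal rules under the averaged constraint threshold the local false discovery rate (Lfdr) at a data-dependent cutoff. Rosset, Heller, Painsky and Aharoni \cite{RHPA} cast optimal testing under strong control as an infinite-dimensional linear program, and solved it numerically for a few hypotheses. Nie and Wu \cite{NW} found $\lim_n\opt(\alpha)$ in the two-group model. They showed that the limit is attained by tossing one coin to choose between two separable rules.

This limit does not distinguish a blind coin from a choice informed by the data. It therefore leaves open how much the exactly optimal rule gains from the data, and whether a statistician who does not trust the prior can share in that gain. This paper answers both questions by computing the next term of \eqref{eq:opt} and \eqref{eq:str}, under the conditions given below.

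\subsection{The convex minorant and its phases}

For a law $\nu$ on $[0,1]$ with distribution function $G$, define
\begin{equation}\label{eq:ab}
\Lambda(u)=\int_0^uG^{-1}(v)\,dv,\qquad a(u)=\frac{\Lambda(u)}{u},\qquad b(u)=1-\frac{\Lambda(1)-\Lambda(u)}{1-u},
\end{equation}
with $a(0)=b(1)=0$. Let
\[
\Gamma_\nu(\alpha)=\inf\{\E\,b(U):\ U\text{ is a random variable in }[0,1],\ \E\,a(U)\le\alpha\}.
\]
In the HMM we extend the process to $\mathbb Z$, take $\nu$ to be the law of the Lfdr
\[
W=\Prob\bigl(\theta_0=0\mid (X_i)_{i\in\mathbb Z}\bigr),
\]
and write $\Gamma=\Gamma_\nu$. In the two-group model, $W=\pi_0f_0(X_0)/(\pi_0f_0(X_0)+\pi_1f_1(X_0))$.

The Lfdr threshold rule with rejection probability $u$ has marginal FDR $a(u)$ and marginal FNR $b(u)$. Here ``marginal'' means that the expectation of a ratio is replaced by the ratio of expectations. These rules trace the optimal marginal tradeoff \cite{SC07,SC09}, and $\Gamma$ is its greatest convex minorant. The main theorem of \cite{NW} and its proof show that in the two-group model
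\begin{equation}\label{eq:NW}
\opt(\alpha)\le\Gamma(\alpha)\quad\text{for all }n,\qquad \opt(\alpha)\to\Gamma(\alpha).
\end{equation}
The next term is governed by the points at which a supporting line of $\Gamma$ touches the curve $(a,b)$.

\begin{definition}\label{def:phases}
The level $\alpha$ has \emph{$m$ phases} if, for some $\lambda>0$, the function $L=b+\lambda a$ has exactly $m<\infty$ minimizers $u_1<\dots<u_m$ on $[0,1]$, and either $m=1$ and $a(u_1)=\alpha$, or $m\ge2$ and $a(u_1)<\alpha<a(u_m)$. The phases are \emph{regular} if
\begin{itemize}
\item $G^{-1}$ is continuous at each $u_j\in(0,1)$;
\item $\E_1[(f_1/f_0)^2]<\infty$ in case $u_1=0$, and $\E_0[(f_0/f_1)^2]<\infty$ in case $u_m=1$.
\end{itemize}
\end{definition}

Write $a_j=a(u_j)$, $b_j=b(u_j)$, $t_j=G^{-1}(u_j)$ and $L^*=\min L$. A mixture of $u_1$ and $u_m$ attains $\Gamma(\alpha)=L^*-\lambda\alpha$. To each phase we attach the function
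\begin{equation}\label{eq:chi}
\chi_j(w)=\min\Bigl\{\frac{\lambda(w-a_j)}{u_j},\ \frac{1-w-b_j}{1-u_j}\Bigr\},
\end{equation}
where a term with zero denominator is omitted.

\subsection{Main results}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $I(p)=\varphi(\Phi^{-1}(p))$. Let $W_i=\Prob(\theta_i=0\mid X^n)$. By Lemma~\ref{lem:hmm} below, the vector $\bigl(n^{-1/2}\sum_i\chi_j(W_i)\bigr)_{j\le m}$ has a centered Gaussian limit $(N_1,\dots,N_m)$. In the two-group model its covariance is that of $(\chi_j(W))_{j\le m}$. When $m=2$ we set
\[
p=\frac{\alpha-a_1}{a_2-a_1},\qquad V=\Var(N_2-N_1).
\]

\begin{theorem}[Dispersion]\label{thm:disp}
In the HMM, suppose that $\alpha$ has $m\ge2$ regular phases. Then
\[
\lim_{n\to\infty}\sqrt n\,\bigl(\opt(\alpha)-\Gamma(\alpha)\bigr)=\max_{s\in\mathbb R}\ \E\min_{j\le m}\{N_j+s(a_j-\alpha)\}.
\]
In particular, if $m=2$,
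\begin{equation}\label{eq:disp}
\opt(\alpha)=\Gamma(\alpha)-\sqrt{V/n}\;I(p)+o(n^{-1/2}).
\end{equation}
\end{theorem}

The gain arises because the optimal rule chooses the phase in which the present data set happens to be cheaper. The term ``dispersion'' is borrowed from channel coding \cite{PPV}. A negative correction of the shape \eqref{eq:disp} was found by Kostina, Polyanskiy and Verd\'u \cite{KPV} for variable-length compression with errors.

With a single phase there is no such choice, and the gain is much smaller.

\begin{theorem}[One phase]\label{thm:one}
In the two-group model, suppose that $\alpha$ has one phase $u$. Assume that $G$ has a positive continuous derivative near $t=G^{-1}(u)$ and that $L''(u)>0$. Then
\[
\opt(\alpha)=\Gamma(\alpha)-\frac{1}{2nL''(u)}\,\E\Bigl[\frac{\lambda^2(t-W)_+^2}{u^4}+\frac{(W-t)_+^2}{(1-u)^4}\Bigr]+o(n^{-1}).
\]
\end{theorem}

The third result determines who can collect the gain in \eqref{eq:disp}. In the two-group model with two phases, let $D=\chi_2(W)-\chi_1(W)$, so that $V=\Var(D)$, and define
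\[
\Vs=\Var(D)-\frac{\Cov(D,W)^2}{\Var(W)}.
\]

\begin{theorem}[The price of strong control]\label{thm:str}
In the two-group model, suppose that $\alpha$ has $m\le2$ regular phases.
\begin{enumerate}
\item[(a)] If $m=2$, then $\str(\alpha)=\Gamma(\alpha)-\sqrt{\Vs/n}\;I(p)+o(n^{-1/2})$.
\item[(b)] If $m=1$, then $\str(\alpha)=\Gamma(\alpha)+o(n^{-1/2})$.
\item[(c)] Let $m=2$ and $\eta>0$. Suppose that $\delta^n$ has FDR at most $\alpha$ in every two-group model with the same $\pi_0,f_0$ and an alternative density $g$ satisfying $|g-f_1|\le\eta f_1$. Then, when the alternative is $f_1$, we have $\FNR(\delta^n)\ge\Gamma(\alpha)-o(n^{-1/2})$.
\end{enumerate}
\end{theorem}

With two phases, strong control thus costs $(\sqrt V-\sqrt{\Vs})I(p)/\sqrt n$. The quantity $\Vs$ is the variance of the component of $D$ that has mean zero under both $f_0$ and $f_1$. In other words, a strongly valid rule may base its choice of phase only on asymptotically ancillary information, in analogy with Neyman's theory of similar tests \cite[Chapter 4]{LR}. By (c), validity under an unknown alternative costs the whole gain, even when $\pi_0$ is known.

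The main difficulty in (a) is that the error of a normal approximation has the same order as the term being computed. We avoid this error by building a statistic for choosing the phase whose mean is \emph{exactly} the same under all $2^n$ configurations. The resulting rules are tuned to $\pi_1$, but their validity does not require $\pi_1$ to be correct.

\begin{example}[Gaussian mixture model]
Take the two-group model with $f_0=\mathcal N(0,1)$ and $f_1=\mathcal N(\mu,1)$, $\mu>0$. The function $L$ is analytic on $(0,1)$. Its minimizers cannot accumulate at $0$ or $1$, because $a(u)/u$ and $b(u)/(1-u)$ diverge at the respective endpoints (see \eqref{eq:ends}). Hence every level has finitely many regular phases, apart from the endpoints of the linear pieces of $\Gamma$.

For $\mu$ below a universal constant, the phases are $u_1=0$ and $u_2=1$ at every level, with $\lambda=\pi_1/\pi_0$ \cite[Appendix A]{NW}. Then $D=(W-\pi_0)/\pi_0$, and
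\[
\opt(\alpha)=\pi_1\Bigl(1-\frac{\alpha}{\pi_0}\Bigr)-\frac{I(\alpha/\pi_0)}{\pi_0}\sqrt{\frac{\Var(W)}{n}}+o(n^{-1/2}).
\]
Here $\Vs=0$, so strong control loses the entire gain. In contrast, whenever there are two phases and one lies in $(0,1)$, the function $\chi_2-\chi_1$ has a kink and $\Vs>0$. A strongly valid rule then beats the oracle of \cite{NW} by order $n^{-1/2}$.
\end{example}

Central limit theorems for the FDP of particular procedures are classical \cite{GW04,Neu}, whereas the results above concern the optimum over all procedures. Second-order optimality has also been studied in sequential multiple testing \cite{LS}, where the error levels tend to zero and the criterion is the sample size.

\subsection{Near-optimality of Benjamini--Hochberg}

Assume that $G$ is continuous, and let $P_i$ be the null distribution function of $W$ evaluated at $W_i$. The oracle Benjamini--Hochberg (BH) rule is the BH procedure at level $\alpha/\pi_0$ applied to these $p$-values. Its first-order behavior is described in \cite{GW02,NW}. At a level with one phase, much more is true.

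\begin{proposition}\label{prop:BH}
If $G$ is continuous and the assumptions of Theorem~\ref{thm:one} hold, the oracle BH rule has FNR equal to $\opt(\alpha)+O(1/n)$.
\end{proposition}

\subsection{Organization}

Section~\ref{sec:prelim} reduces the problem to one random variable per phase. Section~\ref{sec:proofs} proves the results above. Section~\ref{sec:ext} gives first-order results that need no regularity, including the convex minorant formula under strong dependence. Section~\ref{sec:disc} lists what remains open, and Appendix~\ref{app:hmm} proves the required estimates for the HMM.

\section{Preliminaries}\label{sec:prelim}

\subsection{Auxiliary definitions and lemmas}

A hat denotes a quantity built from the empirical law of $W_1,\dots,W_n$ in place of $\nu$. Thus $\hat L=\hat b+\lambda\hat a$. The symbol $\|\cdot\|$ is the supremum norm, and constants $C,c>0$ do not depend on $n$.

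For any joint law of $(\theta^n,X^n)$, a rule with $K$ rejections satisfies
\begin{equation}\label{eq:post}
\E[\FDP\mid X^n,\delta^n]\ge\hat a(K/n),\qquad \E[\FNP\mid X^n,\delta^n]\ge\hat b(K/n),
\end{equation}
with equality if it rejects the $K$ smallest $W_i$; compare \cite{HR,NW}. Randomization makes $\opt$ convex and nonincreasing. It follows that
\begin{equation}\label{eq:dual}
\opt(\alpha)=\max_{\lambda'\ge0}\Bigl\{\E\min_{0\le k\le n}(\hat b+\lambda'\hat a)(k/n)-\lambda'\alpha\Bigr\},
\end{equation}
with the maximum attained when $-\lambda'$ is a subgradient of $\opt$ at $\alpha$.

For every law on $[0,1]$, the definitions \eqref{eq:ab} give
\begin{gather}
b(0)\le b(u)+u,\qquad a(1)\le a(u)+1-u,\label{eq:ends}\\
a'(u)=\frac{G^{-1}(u)-a(u)}{u},\qquad b'(u)=-\frac{1-G^{-1}(u)-b(u)}{1-u},\label{eq:deriv}
\end{gather}
where \eqref{eq:deriv} holds at continuity points of $G^{-1}$ in $(0,1)$.

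Let $H(t)=\int(t-w)_+\,\nu(dw)$. Then $\Lambda(u)=\max_{t\in[0,1]}\{tu-H(t)\}$, and $G^{-1}(u)$ is a maximizer. Put $Z=\hat H-H$ and $\Delta=\hat\Lambda-\Lambda$. Then $\|\Delta\|\le\|Z\|\le\|\hat G-G\|$, and for $0<u<1$,
\begin{gather}
-Z(G^{-1}(u))\le\Delta(u)\le-Z(\hat G^{-1}(u)),\label{eq:sandwich}\\
\hat a(u)-a(u)=\frac{\Delta(u)}u,\qquad \hat b(u)-b(u)=\frac{\Delta(u)-\Delta(1)}{1-u}.\label{eq:diff}
\end{gather}

At a regular phase $u_j\in(0,1)$ we have $L'(u_j)=0$. By \eqref{eq:deriv}, this says that the two terms in \eqref{eq:chi} agree at $w=t_j$. The first is the smaller one for $w<t_j$, and the second for $w>t_j$. Integrating the first over the lower $u_j$-fraction of $\nu$ and the second over the rest gives $\E\chi_j(W)=0$. Consequently
\begin{equation}\label{eq:xi}
\xi_j\triangleq\frac1n\sum_i\chi_j(W_i)=-\Bigl(\frac\lambda{u_j}+\frac1{1-u_j}\Bigr)Z(t_j)-\frac{\Delta(1)}{1-u_j}.
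\end{equation}
If $u_j\in\{0,1\}$, we define $\xi_j$ by the same average. Again $\E\chi_j(W)=0$, and now $\hat L(u_j)=L^*+\xi_j$ exactly.

\begin{lemma}\label{lem:hmm}
The following hold in the HMM.
\begin{enumerate}
\item[(a)] For every interval $J\subset[0,1]$, the $L^2$ norm of $\sup_{s,t\in J}|Z(t)-Z(s)|$ is at most $C|J|^{3/4}n^{-1/2}+C/n$. In particular $\E\|Z\|^2\le C/n$.
\item[(b)] The vector $\sqrt n(\xi_1,\dots,\xi_m)$ is bounded in $L^2$ and has a centered Gaussian limit.
\item[(c)] $1/W_i\le1+C\frac{f_1}{f_0}(X_i)$ and $1/(1-W_i)\le1+C\frac{f_0}{f_1}(X_i)$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:hmm}.

\subsection{Reduction to the phases}

Cut $[0,1]$ at the midpoints between consecutive phases, obtaining intervals $J_j\ni u_j$.

\begin{lemma}\label{lem:phase}
In the HMM, suppose that $\alpha$ has $m\ge1$ regular phases.
\begin{enumerate}
\item[(a)] For each $j$, \ $\E\bigl|\min_{k/n\in J_j}\hat L(k/n)-L^*-\xi_j\bigr|=o(n^{-1/2})$.
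\item[(b)] Let $K$ be random with $\hat L(K/n)\to L^*$ in probability, and let $j$ be the random index with $K/n\in J_j$. Then $K/n-u_j\to0$ and $\hat a(K/n)-a_j\to0$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a small $\tau>0$. Since $\hat L$ is bounded, events of probability $O(1/n)$ may be ignored.

\emph{Localization.} On compact subsets of $(0,1)$, $L$ is continuous and $|\hat L-L|\le C\|Z\|$ by \eqref{eq:diff}. Near the endpoints, \eqref{eq:ends} gives $\hat L(u)\ge\hat L(0)-u$ and $\hat L(u)\ge\hat L(1)-\lambda(1-u)$. Hence there are $\eta>0$ and $\eta'\in(0,\tau]$ such that, for large $n$, on the event $\{\|Z\|\le\eta'\}$,
\begin{equation}\label{eq:loc}
\hat L(u)\ge L^*+\eta\ \text{ whenever }\min_j|u-u_j|>\tau,\qquad \hat L(\lfloor nu_j\rfloor/n)<L^*+\eta\ \text{ for all }j.
\end{equation}
This event has probability $1-O(1/n)$ by Lemma~\ref{lem:hmm}(a). It remains to examine $|u-u_j|\le\tau$.

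\emph{Interior phases.} By regularity, $t_j$ is the only maximizer of $tu_j-H(t)$. The functions $tu-H(t)$ and $tu-\hat H(t)$ are uniformly within $2\tau$ of this function. So $G^{-1}(u)$ and $\hat G^{-1}(u)$ are within $\omega(\tau)$ of $t_j$, where $\omega(\tau)\to0$ as $\tau\to0$. By \eqref{eq:sandwich}--\eqref{eq:xi},
\[
\sup_{|u-u_j|\le\tau}|\hat L(u)-L(u)-\xi_j|\le C\tau\|Z\|+C\sup_{|t-t_j|\le\omega(\tau)}|Z(t)-Z(t_j)|.
\]
The minimum of $L$ over the grid points in this neighborhood is $L^*+O(1/n)$. Lemma~\ref{lem:hmm}(a) now gives (a), on letting $n\to\infty$ and then $\tau\to0$.

\emph{Boundary phases.} Suppose that $u_1=0$. For $0<k\le\tau n$, \eqref{eq:ends} and the inequality between the arithmetic and harmonic means give
\[
\hat L(k/n)-\hat L(0)\ge\lambda\hat a(k/n)-\frac kn\ge\frac kn\Bigl(\frac{\lambda}{n^{-1}\sum_{i\le k}1/W_{(i)}}-1\Bigr).
\]
Let $T_i=1+C\frac{f_1}{f_0}(X_i)$, which has a finite second moment under $f_0$ and $f_1$. By Lemma~\ref{lem:hmm}(c), the denominator above is at most $\tau M+n^{-1}\sum_iT_i\ind{T_i>M}$. Choose $M$ so that $T_i\ind{T_i>M}$ has mean at most $\lambda/4$ under both densities, and take $\tau\le\lambda/(2M)$. By Chebyshev's inequality given $\theta^n$, this bound is at most $\lambda$ with probability $1-O(1/n)$. In that case the minimum is $\hat L(0)=L^*+\xi_1$. The case $u_m=1$ is symmetric.

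For (b), \eqref{eq:loc} gives $K/n-u_j\to0$. If $u_j>0$, the second claim follows from \eqref{eq:diff} and the continuity of $a$ on $(0,1]$. If $u_j=0$, it follows from $\lambda\hat a(K/n)\le\hat L(K/n)-\hat L(0)+K/n$.
\end{proof}

We also use an elementary inequality. If $B\in[0,1]$, $T$ is integrable and $q\in\mathbb R$, then
\begin{equation}\label{eq:NP}
\E[BT]\ge q\,\E B+\E\min(T-q,0).
\end{equation}
For $T\sim\mathcal N(0,v)$, the maximum over $q$ of $qp+\E\min(T-q,0)$ is $-\sqrt v\,I(p)$, attained at $q=\sqrt v\,\Phi^{-1}(p)$.

\section{Proofs of main results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:disp}}

For $s\ge-\lambda\sqrt n$, put
\[
F_n(s)=\E\min_k\bigl\{\sqrt n\,(\hat L(k/n)-L^*)+s(\hat a(k/n)-\alpha)\bigr\}.
\]
Taking $\lambda'=\lambda+s/\sqrt n$ in \eqref{eq:dual} gives $\sqrt n(\opt(\alpha)-\Gamma(\alpha))=\max_sF_n(s)$.

Fix $s$ and $j$. Over $k/n\in J_j$, consider a minimizer of $\hat L$ and a minimizer of $\hat L+s\hat a/\sqrt n$. Both satisfy the hypothesis of Lemma~\ref{lem:phase}(b), so $\hat a\to a_j$ at both. We use the first for an upper bound and the second for a lower bound. By Lemma~\ref{lem:phase}(a), the minimum over $J_j$ of the expression in braces is $\sqrt n\xi_j+s(a_j-\alpha)$, up to an error that vanishes in $L^1$. Lemma~\ref{lem:hmm}(b) then yields
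\[
F_n(s)\to F(s)\triangleq\E\min_j\{N_j+s(a_j-\alpha)\}.
\]
The functions $F_n$ are concave. Since $a_1<\alpha<a_m$, we have $F(s)\to-\infty$ as $s\to\pm\infty$. Therefore $\max F_n\to\max F$.

For $m=2$, put $q=-s(a_2-a_1)$. Then $F(s)=qp+\E\min(N_2-N_1-q,0)$, whose maximum is $-\sqrt V I(p)$.\qed

\subsection{Proofs of Theorem~\ref{thm:one} and Proposition~\ref{prop:BH}}

Since $0<\alpha<\pi_0$, the phase $u$ lies in $(0,1)$. Define
\[
y(w)=\frac{\lambda(t-w)_+}{u^2}-\frac{(w-t)_+}{(1-u)^2},\qquad C_*=\frac{\E\,y(W)^2}{2L''(u)}.
\]
This $C_*$ is the constant in the theorem. We first show that
\begin{equation}\label{eq:lagr}
\E\min_k\hat L(k/n)=L^*-C_*/n+o(1/n).
\end{equation}

Let $H_-=\E(t-W)_+$, $H_+=\E(W-t)_+$, and $\hat q(x)=\int_{\hat G(t)}^x(\hat G^{-1}(v)-t)\,dv$. Then
\[
\hat\Lambda(x)=tx-\hat H_-+\hat q(x),\qquad \hat\Lambda(1)-\hat\Lambda(x)=t(1-x)+\hat H_+-\hat q(x).
\]
This gives the exact identity
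\begin{equation}\label{eq:exact}
\hat L(x)=1+(\lambda-1)t-\frac{\lambda\hat H_-}{x}-\frac{\hat H_+}{1-x}+\Bigl(\frac\lambda x+\frac1{1-x}\Bigr)\hat q(x),
\end{equation}
which also holds without hats. Differentiating the version without hats at $u$, and using $L'(u)=0$, gives
\[
\beta\triangleq\frac{\lambda H_-}{u^2}=\frac{H_+}{(1-u)^2},\qquad L''(u)=\gamma-\frac{2\beta}{u(1-u)},\qquad\text{where }\gamma=\frac1{G'(t)}\Bigl(\frac\lambda u+\frac1{1-u}\Bigr).
\]
In this notation $\xi_1=-\lambda(\hat H_--H_-)/u-(\hat H_+-H_+)/(1-u)$, and $\E\xi_1=0$.

\emph{Uniform integrability.} Let $\epsilon=\|\hat G-G\|$. When $\epsilon$ is small, $|\hat G^{-1}-G^{-1}|\le C\epsilon$ near $u$. So for $x$ near $u$, \eqref{eq:exact} gives
\begin{equation}\label{eq:quad}
|\hat L(x)-L(x)-\xi_1|\le C\epsilon(|x-u|+\epsilon),\qquad c(x-u)^2\le L(x)-L^*\le C(x-u)^2.
\end{equation}
We localize by \eqref{eq:loc} and compare with the grid point $\hat G(t)$. This shows that the grid minimizer is within $C\epsilon$ of $u$, and that
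\[
R_n\triangleq n\bigl(\min_k\hat L(k/n)-L^*-\xi_1\bigr)\quad\text{satisfies}\quad|R_n|\le Cn\epsilon^2.
\]
When $\epsilon$ is not small, both statements hold by boundedness. The Dvoretzky--Kiefer--Wolfowitz inequality $\Prob(\epsilon>z)\le2e^{-2nz^2}$ \cite{Mas} shows that $R_n$ is uniformly integrable.

\emph{Local limit.} Put $T_n=\sqrt n(\hat G(t)-u)$ and $Y_n=n^{-1/2}\sum_iy(W_i)$. By asymptotic equicontinuity of the empirical process,
\[
\hat G^{-1}(v)-t=\frac{v-\hat G(t)}{G'(t)}+o_{\Prob}(n^{-1/2})
\]
uniformly over $|v-u|\le M/\sqrt n$, for each fixed $M$. Substitute $x=u+s/\sqrt n$ in \eqref{eq:exact}. Uniformly for bounded $s$,
\[
n\bigl(\hat L(x)-L^*-\xi_1\bigr)=sY_n-\frac{\beta s^2}{u(1-u)}+\frac\gamma2(s-T_n)^2+o_{\Prob}(1).
\]
The minimizing $s$ is tight, and the grid for $s$ has spacing $n^{-1/2}$. Hence
\[
R_n=\frac\gamma2T_n^2-\frac{(\gamma T_n-Y_n)^2}{2L''(u)}+o_{\Prob}(1).
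\]
We have $\E y(W)=0$, $\E T_n^2=u(1-u)$ and $\E T_nY_n=\beta$. By the formula for $L''(u)$, all terms in the expectation cancel except $-\E y(W)^2/(2L''(u))$. This proves \eqref{eq:lagr}.

\emph{The constraint.} By \eqref{eq:dual} and \eqref{eq:lagr}, $\opt(\alpha)\ge\Gamma(\alpha)-C_*/n+o(1/n)$. For the reverse inequality, let $-\lambda_n$ be a subgradient of $\opt$ at $\alpha$, so that $0\le\lambda_n\le1/\alpha$. If $\lambda'$ is a limit point of $\lambda_n$, then $-\lambda'$ is a subgradient of $\Gamma$ at $\alpha$ by \eqref{eq:NW}. Thus $u$ minimizes $b+\lambda'a$. Since $a'(u)=(t-\alpha)/u>0$, this forces $\lambda'=\lambda$, and so $\lambda_n\to\lambda$.

For large $n$, the function $b+\lambda_na$ has a unique minimizer, which tends to $u$. The bounds and the local limit above hold uniformly for multipliers near $\lambda$, and $C_*$ depends continuously on the multiplier. So \eqref{eq:dual} gives
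\[
\opt(\alpha)=\min(b+\lambda_na)-\lambda_n\alpha-C_*/n+o(1/n)\le\Gamma(\alpha)-C_*/n+o(1/n).
\]
This proves Theorem~\ref{thm:one}.\qed

\begin{proof}[Proof of Proposition~\ref{prop:BH}]
We have $\pi_0P_i=\Lambda(G(W_i))$. So the rule rejects the $K$ smallest $W_i$, where $K$ is the largest $k$ with $\Lambda(G(W_{(k)}))\le\alpha k/n$. The left side is within $\epsilon$ of $\Lambda(k/n)$, and $\epsilon\ge1/(2n)$. The convex function $\Lambda(x)-\alpha x$ vanishes at $u$ with slope $t-\alpha>0$. Hence $|K/n-u|\le C\epsilon$, and \eqref{eq:quad} gives $\E\hat L(K/n)=L^*+O(1/n)$. The FDR of the rule is exactly $\alpha$ \cite[Theorem 5.1]{BY}. Its FNR is therefore $\Gamma(\alpha)+O(1/n)$, and Theorem~\ref{thm:one} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:str}: lower bounds}

For $m=1$, \eqref{eq:dual} and Lemma~\ref{lem:phase}(a) give $\str(\alpha)\ge\opt(\alpha)\ge\Gamma(\alpha)-o(n^{-1/2})$.

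Let $m=2$, and write $A=a_2-a_1$ and $D_n=\sqrt n(\xi_2-\xi_1)$. Take rules satisfying the constraint of \eqref{eq:str} or that of part (c). By passing to a subsequence we may assume $\FNR\le\Gamma(\alpha)+o(1)$, since otherwise there is nothing to prove. Let $K$ be the number of rejections, and let $B=\ind{K/n\in J_2}$.

\emph{Step 1: the rule chooses a phase.} By \eqref{eq:post} and Lemma~\ref{lem:phase}(a),
\begin{equation}\label{eq:chain}
L^*+o(1)\ge\FNR+\lambda\alpha\ge\FNR+\lambda\FDR\ge\E\hat L(K/n)\ge L^*+\frac{\E[BD_n]-o(1)}{\sqrt n}.
\end{equation}
All terms therefore tend to $L^*$. It follows that $\FDR\to\alpha$, and that the slack in \eqref{eq:post} vanishes in $L^1$. Since $\min_k\hat L(k/n)\to L^*$ in $L^1$, we also have $\hat L(K/n)\to L^*$ in probability.

By Lemma~\ref{lem:phase}(b), $\E[\FDP\mid X^n,\delta^n]-a_1-AB\to0$ in probability. The labels are independent given $(X^n,\delta^n)$. So the conditional variance of the FDP is at most $1/(4K)$, and it is also at most the conditional mean. We use the first bound in a phase $u_j>0$ and the second in a phase $u_j=0$. Thus
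\begin{equation}\label{eq:fdp}
\FDP-a_1-AB\to0\ \text{ in probability},\qquad \E B\to p.
\end{equation}

\emph{Step 2: the choice is uncorrelated with the scores.} Multiply the joint density of each pair $(\theta_i,X_i)$ by $1+h\zeta(\theta_i,X_i)/\sqrt n$, where $h\in\mathbb R$ and $\zeta$ is chosen as follows.
\begin{itemize}
\item Under strong control, $\zeta$ is a multiple of $\theta-\pi_1$. This changes only $\pi_1$.
\item In part (c), $\zeta=\theta z(X)$ with $z$ bounded and $\E_1z=0$. This changes only $f_1$.
\end{itemize}
In each case, for large $n$, the rule has FDR at most $\alpha$ under the perturbed law $\Prob_h$.

The likelihood ratio of $\Prob_h$ has second moment $(1+h^2\E\zeta^2/n)^n=O(1)$. So the first statement in \eqref{eq:fdp} holds under $\Prob_h$ as well, and $\limsup\Prob_h(B=1)\le p$.

Put $s(X)=\E[\zeta\mid X]$ and $S_n=n^{-1/2}\sum_is(X_i)$. We use $x\ge1+\log x$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. For large $n$ these give
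\[
\Prob_h(B=1)=\E\Bigl[B\prod_i\Bigl(1+\frac{hs(X_i)}{\sqrt n}\Bigr)\Bigr]\ge\E B+h\,\E[BS_n]-h^2\|s\|^2.
\]
Hence $\limsup h\,\E[BS_n]\le h^2\|s\|^2$ for every real $h$. Taking $h$ small and of either sign gives $\E[BS_n]\to0$.

\emph{Step 3: conclusion.} Apply \eqref{eq:NP} and the central limit theorem to $D_n-S_n$. This gives
\[
\liminf\E[BD_n]\ge-\sqrt{\E(D-s)^2}\;I(p).
\]
Under strong control, $s$ ranges over the multiples of $W-\pi_0$, and the minimum of $\E(D-s)^2$ is $\Vs$.

In part (c), $s=(1-W)z(X)$. These functions are dense among the centered square-integrable functions of $X$. Indeed, if $v$ is orthogonal to all of them, then $\E_1[vz]=0$ for all bounded $z$ with $\E_1z=0$, and so $v$ is constant. The infimum of $\E(D-s)^2$ is therefore $0$.

Substituting into \eqref{eq:chain} proves (c) and the lower bound in (a).\qed

\subsection{Proof of Theorem~\ref{thm:str}: constructions}

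Choose a bounded function $e$ with $\E_0e=0$ and $\E_1e=1$, and put $\hat\pi=n^{-1}\sum_ie(X_i)$. Write $\E_\theta$ for expectation given $\theta^n$, and $\bar\theta=n^{-1}\sum_i\theta_i$. Then $\E_\theta\hat\pi=\bar\theta$. Call $\theta^n$ \emph{central} if $|\bar\theta-\pi_1|\le2n^{-1/3}$.

It is enough to control the FDR at central configurations. To see this, modify any rule so that it rejects nothing when $|\hat\pi-\pi_1|>n^{-1/3}$. This never increases the FDP. By Hoeffding's inequality, it makes the FDR at most $2\exp(-cn^{1/3})$ at every other configuration, and it changes the FNR in the two-group model by at most the same amount.

\emph{Separable rules.} For $u\in[0,1]$, let $\delta(u)$ reject when $W_i<G^{-1}(u)$, with independent randomization at ties so that the rejection probability is $u$. The rule $\delta(0)$ rejects nothing and $\delta(1)$ rejects everything. For $u>0$, put $g_i=\delta_i(1-\theta_i-a(u))/u$. With bars denoting averages over $i$,
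\[
\FDP-a(u)-\bar g=(\FDP-a(u))(u-\bar\delta)/u.
\]
Applying this identity twice gives
\begin{equation}\label{eq:lin}
|\FDP-a(u)-\bar g|\le C\bigl(\bar g^2+(\bar\delta-u)^2\bigr).
\end{equation}
The right side has expectation $O(n^{-2/3})$ uniformly over central $\theta^n$, and $O(1/n)$ in the two-group model. For $u=0$ we set $g_i=0$, and there is no error. Since $\E g_i=0$, we can write
\[
\bar g=\kappa(u)(\bar\theta-\pi_1)+M(u)/\sqrt n.
\]
Here $\kappa(u)$ is a constant and, given $\theta^n$, $M(u)$ is a normalized sum of independent bounded centered variables.

The FNP is linearized in the same way, by the average of $(1-\delta_i)(\theta_i-b(u))/(1-u)$. At a phase $u_j$, conditioning on the data turns the combined linear term into the average of $\chi_j(W_i)$. Thus, in the two-group model,
\begin{equation}\label{eq:seplagr}
\E\bigl[\FNP(\delta(u_j))+\lambda\FDP(\delta(u_j))\mid X^n\bigr]=L^*+\xi_j+O_{L^1}(1/n).
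\end{equation}

\emph{Two phases: a statistic with constant mean.} Let $r(X)$ be the residual of $D$ after linear regression on $W$. It is bounded and $\E r^2=\Vs$. Since $r$ is orthogonal to both $W$ and $1-W$,
\begin{equation}\label{eq:anc}
\E_0r=\E_1r=0.
\end{equation}
Fix $\epsilon>0$ and let $N\sim\mathcal N(0,\Vs)$. There is a real trigonometric polynomial $Q(x)=\sum_\omega c_\omega\exp(\mathrm i\omega x)$ with
\[
0<\min Q\le\max Q<1,\qquad\E Q(N)=p,\qquad\E[NQ(N)]\le-\sqrt{\Vs}\,I(p)+\epsilon.
\]
If $\Vs=0$, take $Q\equiv p$. Otherwise, restrict $\ind{x<\sqrt{\Vs}\Phi^{-1}(p)}$ to a long interval, extend it periodically, and take a Fej\'er mean of high order. Then mix the result, with small weight, with a constant in $(0,1)$ chosen to make the mean exactly $p$.

We replace each exponential in $Q$ by a product of the kind used in McLeish's proof of the martingale central limit theorem \cite{McL}. Define the real random variable
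\[
\Psi=\sum_\omega c_\omega\exp(-\omega^2\Vs/2)\prod_{i=1}^n\Bigl(1+\frac{\mathrm i\omega\,r(X_i)}{\sqrt n}\Bigr).
\]
By \eqref{eq:anc}, each product has mean one under every configuration. Therefore
\begin{equation}\label{eq:exactmean}
\E_\theta\Psi=\E Q(N)=p\qquad\text{for all }\theta^n\in\{0,1\}^n.
\end{equation}
Let $R=n^{-1/2}\sum_ir(X_i)$ and $\hat V=n^{-1}\sum_ir(X_i)^2$. As $r$ is bounded, each product equals $\exp(\mathrm i\omega R+\omega^2\hat V/2+O(n^{-1/2}))$. So $\Psi$ is bounded, and
\begin{equation}\label{eq:PsiQ}
|\Psi-Q(R)|\le C\bigl(|\hat V-\Vs|+n^{-1/2}\bigr).
\end{equation}
Along any sequence of central configurations, $(R,M(u_2)-M(u_1))$ has the same Gaussian limit, and $\hat V\to\Vs$ in $L^2$. Hence $\E_\theta[\Psi\,(M(u_2)-M(u_1))]$ converges to a constant $\rho$, uniformly over central $\theta^n$.

\emph{Two phases: the rule.} Put $\kappa=(1-p)\kappa(u_1)+p\kappa(u_2)$ and
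\[
\psi=\Psi-\frac1A\Bigl(\kappa(\hat\pi-\pi_1)+\frac{\rho+\epsilon}{\sqrt n}\Bigr).
\]
Use $\delta(u_2)$ with probability $\psi$, clipped to $[0,1]$, and use $\delta(u_1)$ otherwise. By \eqref{eq:PsiQ} and Hoeffding's inequality, clipping occurs with exponentially small probability at central configurations.

Let $\bar g_1,\bar g_2$ be the linear terms of the two separable rules. By \eqref{eq:lin}, uniformly over central $\theta^n$,
\[
\E_\theta\FDP=a_1+A\,\E_\theta\psi+\E_\theta\bigl[\bar g_1+\psi(\bar g_2-\bar g_1)\bigr]+O(n^{-2/3}).
\]
Both $\psi-\Psi$ and $\bar g_j$ are $O(n^{-1/3})$ in $L^2$. So \eqref{eq:exactmean} gives
\begin{align*}
a_1+A\,\E_\theta\psi&=\alpha-\kappa(\bar\theta-\pi_1)-(\rho+\epsilon)/\sqrt n,\\
\E_\theta\bigl[\bar g_1+\psi(\bar g_2-\bar g_1)\bigr]&=\kappa(\bar\theta-\pi_1)+\rho/\sqrt n+o(n^{-1/2}).
\end{align*}
Hence $\E_\theta\FDP=\alpha-\epsilon/\sqrt n+o(n^{-1/2})$ uniformly over central $\theta^n$, which is at most $\alpha$ for large $n$. The FDR in the two-group model has the same expansion.

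By \eqref{eq:seplagr}, $\FNR+\lambda\FDR=L^*+\E[\psi D_n]/\sqrt n+O(1/n)$. Since $D-r$ is uncorrelated with $r$, the central limit theorem gives $\E[\psi D_n]\to\E[NQ(N)]$. Therefore
\[
\FNR\le\Gamma(\alpha)+\frac{-\sqrt{\Vs}\,I(p)+(1+\lambda)\epsilon+o(1)}{\sqrt n}.
\]
Letting $\epsilon\to0$ proves (a).

\emph{One phase.} Let $u$ be the phase. We have $a'(u)>0$. Otherwise $b'(u)=0$ as well, and \eqref{eq:deriv} would force $W$ to be constant, contrary to $f_0\ne f_1$.

Fix small $\tau,\epsilon>0$, and put $T=-\kappa(u)(\hat\pi-\pi_1)-\epsilon/\sqrt n$. Use $\delta(u+\tau)$ with probability $T_+/(a(u+\tau)-\alpha)$, use $\delta(u-\tau)$ with probability $(-T)_+/(\alpha-a(u-\tau))$, and use $\delta(u)$ otherwise. Clipping these probabilities again has an exponentially small effect. By \eqref{eq:lin}, uniformly over central $\theta^n$,
\[
\E_\theta\FDP=\alpha+\kappa(u)(\bar\theta-\pi_1)+\E_\theta T+O(n^{-2/3})=\alpha-\epsilon/\sqrt n+O(n^{-2/3}).
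\]
In the two-group model $\E T^2\le C/n$. So, with $C$ independent of $\tau$,
\[
\FNR+\lambda\FDR\le L^*+\frac C{\sqrt n}\cdot\frac{\max_\pm L(u\pm\tau)-L^*}{\tau}+O(1/n).
\]
Since $L'(u)=0$, letting $n\to\infty$ and then $\tau,\epsilon\to0$ proves (b).\qed

\section{Extensions}\label{sec:ext}

\subsection{A bound for all two-group models}

Without any regularity, the gap in \eqref{eq:NW} never exceeds the order found in Theorem~\ref{thm:disp}.

\begin{theorem}\label{thm:unif}
In every two-group model and for every $n$, \ $0\le\Gamma(\alpha)-\opt(\alpha)\le18/(\alpha\sqrt n)$.
\end{theorem}

\begin{proof}
The first inequality is \eqref{eq:NW}. For the second, take a rule with $\FDR\le\alpha$, and put $u=K/n$ and $\epsilon=\|\hat G-G\|$. We construct a random $U$ whose conditional expected values of $a$ and $b$ exceed $\hat a(u)$ and $\hat b(u)$ by at most $7\epsilon$.

Suppose that $u\le1/2$. If $u\le\epsilon$, take $U=0$ and use \eqref{eq:ends}. Otherwise take $U=0$ with probability $\epsilon/u$, and $U=u-\epsilon$ with the remaining probability. Since $\hat G^{-1}(v)\ge G^{-1}(v-\epsilon)$, the conditional mean of $a(U)$ is $\Lambda(u-\epsilon)/u\le\hat a(u)$. By \eqref{eq:ends}, \eqref{eq:deriv} and \eqref{eq:diff}, the conditional mean of $b(U)$ is at most
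\[
b(u-\epsilon)+\epsilon\le b(u)+3\epsilon\le\hat b(u)+7\epsilon.
\]
The case $u>1/2$ is symmetric under $w\mapsto1-w$, $u\mapsto1-u$.

By \eqref{eq:post}, $\Gamma(\alpha+7\E\epsilon)\le\opt(\alpha)+7\E\epsilon$. A convex nonincreasing function on $[0,\infty)$ with values in $[0,1]$ is $(1/\alpha)$-Lipschitz on $[\alpha,\infty)$. Finally, $\E\epsilon\le\sqrt{\pi/(2n)}$ by \cite{Mas}.
\end{proof}

\subsection{Strongly dependent data}

Nie and Wu \cite[Section 7]{NW} asked whether the convex minorant formula holds for hidden Markov models, and more generally what happens under strong dependence. For an arbitrary joint law, let $\nu_n$ be the law of $W_I$, where $I$ is a uniformly random index. A rule with $\E\delta_I=u$ has marginal FDR $\E[\delta_IW_I]/u$. This is at least the value $a(u)$ built from $\nu_n$. Likewise its marginal FNR is at least $b(u)$, and thresholding attains both bounds. So $\Gamma_{\nu_n}$ is the greatest convex minorant of the optimal marginal tradeoff for $n$ hypotheses.

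A prior $P$ on $\{0,1\}^n$ is \emph{totally positive} if $P(x\vee y)P(x\wedge y)\ge P(x)P(y)$ for all $x,y$. This class contains all ferromagnetic Ising models, on any graph and at any temperature.

\begin{theorem}\label{thm:dep}
Let $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $(\theta_i,X_i)_{i\in\mathbb Z}$ be any stationary ergodic process, and let $\nu$ be the law of $W$. Then $\opt(\alpha)$ and $\Gamma_{\nu_n}(\alpha)$ both converge to $\Gamma_\nu(\alpha)$.
\item[(b)] Let $\theta^n$ have a totally positive prior, and let the $X_i$ be conditionally independent with densities $f_{\theta_i}$. If $\sigma_n$ is the standard deviation of $\bar\theta$, then
\[
|\opt(\alpha)-\Gamma_{\nu_n}(\alpha)|\le\frac6\alpha\sqrt{2\sigma_n+1/n}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that, for every joint law and every reference law $\nu$,
\begin{equation}\label{eq:stab}
|\opt(\alpha)-\Gamma_\nu(\alpha)|\le6\tau/\alpha,\qquad\text{where }\tau=\sqrt{\E\|Z\|+1/n}.
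\end{equation}
We may assume $\tau\le1/2$. Round $u$ to $0$ if $u<\tau$, to $1$ if $u>1-\tau$, and to $\lfloor nu\rfloor/n\ge\tau/2$ otherwise. By \eqref{eq:ends}, \eqref{eq:deriv} and \eqref{eq:diff}, the values of $\hat a,\hat b$ at the rounded point exceed $a(u),b(u)$ by at most $\tau+2(\|Z\|+1/n)/\tau$. The same holds with the hatted and unhatted functions exchanged. This error has expectation $3\tau$. So $\opt(\alpha+3\tau)\le\Gamma_\nu(\alpha)+3\tau$, and the same holds with the two functions exchanged. The Lipschitz bound from the previous proof gives \eqref{eq:stab}.

(a) Let $W_i^\infty=\Prob(\theta_i=0\mid(X_j)_{j\in\mathbb Z})$. For $k<i\le n-k$,
\[
\E(W_i-W_i^\infty)^2\le\E\bigl(\Prob(\theta_0=0\mid X_{-k},\dots,X_k)-W\bigr)^2.
\]
The right side tends to $0$ as $k\to\infty$, by martingale convergence. The ergodic theorem for $(t-W_i^\infty)_+$ then gives $\E|Z(t)|\to0$ for each $t$. Since $Z$ is $1$-Lipschitz, $\E\|Z\|\to0$. Replacing $\nu$ by $\nu_n$ replaces $Z$ by $Z-\E Z$, so \eqref{eq:stab} proves both claims.

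(b) Take $\nu=\nu_n$, so that $\E Z=0$, and let $\ell_i=\log\frac{f_1}{f_0}(X_i)$. The posterior is proportional to $P(\theta^n)\exp(\sum_i\ell_i\theta_i)$ and is totally positive. By the FKG inequality \cite{FKG},
\[
\partial W_i/\partial\ell_j=-\Cov(\theta_i,\theta_j\mid X^n)\le0.
\]
The variable $\ell_i$ is stochastically larger under $f_1$ than under $f_0$. It can therefore be realized as a nondecreasing function of $\theta_i$ and an independent uniform variable. The labels and these uniform variables are associated, meaning that nondecreasing functions of them have nonnegative covariance \cite{FKG,EPW}. Each increment $Z(t)-Z(s)$ with $s<t$ is a nonincreasing function of $(W_i)$, and hence a nondecreasing function of these variables. So the increments of $Z$ along any partition are associated, as are their negatives.

Newman and Wright \cite[Theorem 2]{NeW} proved that partial sums $S_1,\dots,S_k$ of centered, square-integrable, associated variables satisfy $\E(\max_jS_j)^2\le\Var(S_k)$. Applying this to $\pm Z$ and refining the partition gives $\E\|Z\|^2\le2\Var Z(1)$. Finally, $Z(1)=\E[\bar\theta\mid X^n]-\E\bar\theta$, so $\Var Z(1)\le\sigma_n^2$. Now apply \eqref{eq:stab}.
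\end{proof}

\begin{example}[Failure without concentration]
Let the prior be the equal mixture of iid $\mathrm{Bern}(1/4)$ and iid $\mathrm{Bern}(3/4)$ labels. It is stationary, and it is totally positive because its logarithm is convex in $\bar\theta$. Suppose that $1/2\le f_1/f_0\le2$. Then $W_i\in[1/7,6/7]$, so $a+b\ge2/7$ and $\Gamma_{\nu_n}(\alpha)\ge2/7-\alpha$. The rule that rejects everything if $\hat\pi>1/2$, and nothing otherwise, has FDR and FNR both tending to $1/8$. The formula therefore fails at $\alpha=0.13$.
\end{example}

\section{Conclusions and Discussions}\label{sec:disc}

Under our regularity conditions, the number of phases sets the scale of the first correction to the optimal FDR--FNR tradeoff. With one phase, the oracle BH rule is within $O(1/n)$ of the optimum. With two phases, the oracle gains $\sqrt{V/n}\,I(p)$ by letting the data choose between them. Strong control replaces $V$ by its ancillary part $\Vs$, and validity under an unknown alternative removes the gain.

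Several cases are not settled here. Our expansions exclude the endpoints of the linear pieces of $\Gamma$, and Theorem~\ref{thm:one} excludes $L''(u)=0$. Theorem~\ref{thm:str} is limited to independent labels and at most two phases. With three phases the FDR no longer determines the probability of each phase, so Step 2 of the lower bound does not carry over. We also do not know the $1/n$ term under strong control, or whether a single rule attains Theorem~\ref{thm:str}(a) for all values of $\pi_1$ at once.

\appendix
\section{Proof of Lemma~\ref{lem:hmm}}\label{app:hmm}

We use the standard forgetting property of hidden Markov models \cite[Section 4.3]{CMR}. Given the observations in an interval containing $i$, the posterior log-odds of $\theta_i$ equal $\ell_i=\log\frac{f_1}{f_0}(X_i)$ plus a left and a right message. Each message is computed by iterating maps of the form
\[
x\mapsto\log\frac{c_1+c_2\exp(x+\ell_j)}{c_3+c_4\exp(x+\ell_j)},
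\]
where $c_1,\dots,c_4$ are transition probabilities. Since these are positive, the maps have uniformly bounded range and Lipschitz constant at most some $\varrho<1$.

Boundedness gives (c). Contraction shows that $W_i^\infty=\Prob(\theta_i=0\mid(X_j)_{j\in\mathbb Z})$ is within $C\varrho^k$ of the posterior given any interval that contains $[i-k,i+k]$. In particular $\sum_i|W_i-W_i^\infty|\le C$. Replacing $W_i$ by $W_i^\infty$ thus changes $Z$ and $\xi_j$ by $O(1/n)$, and we make this replacement.

(a) For $s<t$, the function $h(w)=(t-w)_+-(s-w)_+$ is $1$-Lipschitz with values in $[0,t-s]$. Approximate $W_0^\infty$ and $W_k^\infty$ using windows of radius $\lfloor k/3\rfloor$, and use the geometric mixing of the chain across the gap between the windows. This gives
\[
|\Cov(h(W_0^\infty),h(W_k^\infty))|\le\min\{(t-s)^2,\,C\exp(-ck)\}\le C(t-s)^{3/2}\exp(-ck/4).
\]
Hence $\E(Z(t)-Z(s))^2\le C(t-s)^{3/2}/n$. Divide $J$ into $2^l$ equal pieces. The largest of the $2^l$ increments of $Z$ has $L^2$ norm at most $C|J|^{3/4}2^{-l/4}n^{-1/2}$. Summing over $l$ and using the continuity of $Z$ proves the first claim. The second follows because $Z(0)=0$.

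(b) The sequence $(\theta_i,X_i)$ is geometrically $\varphi$-mixing. Any linear combination of the $\chi_j(W_i^\infty)$ is bounded and centered, and is approximated by functions of finite windows with geometrically small error. The central limit theorem for functions of mixing sequences \cite[Theorem 21.1]{Bil} applies to it. If its limiting variance is zero, its normalized sum tends to zero in $L^2$. The Cram\'er--Wold device gives the Gaussian limit, and summability of the covariances gives the $L^2$ bound.\qed

\end{document}
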